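\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Lap}{\mathrm{L}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Tm}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ro}{R^{\mathrm{opt}}}
\newcommand{\Ri}{R^{\mathrm{ind}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Optimal Sampling and Bayesian Smoothing of Sparsely Observed Curves over an Arbitrary Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

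\begin{document}
\maketitle

\begin{abstract}
Curves attached to the nodes of a network are usually measured at only a few time points, and some are not measured at all. When neighboring curves are similar, a measurement on one helps to fill the gaps in the others. We determine how much it helps. For Laplacian smoothness classes on an arbitrary weighted graph, we find the minimax risk up to constants that depend only on the functional smoothness. The risk is the sum of a noise term and an aliasing term. The latter is set by the lowest level of roughness at which some set of nodes supports more degrees of freedom than it has measurements. Independent random measurement times attain this risk, and no coordinated or sequential scheme with the same node budgets improves its order. This holds for equal budgets when the graphical smoothness $\beta$ is at most $2$ and, on additive smoothness classes, for arbitrary budgets when $\beta\le1$. Both thresholds are exact. A Gaussian process prior attains the minimax rate. For equal budgets, a hierarchical prior adapts to all smoothness levels, with a logarithmic loss in the aliasing term only. Two graphs with the same eigenvalue growth can have minimax rates that differ by a power of the number of nodes.
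\end{abstract}

\section{Introduction}

Weather stations, wearable sensors and subjects in a social network all produce curves that are related through a graph. Such curves are seldom seen in full. Each node is measured a few times, the times differ between nodes, and records go missing. The graph can then serve two purposes: to average out measurement error, and to reconstruct a curve at times when only its neighbors were measured. The first use is well understood. This paper concerns the second, and the two in combination.

For scalar observations at all nodes, \citet{kz17,kz18} obtained minimax and posterior contraction rates under a growth condition on the Laplacian eigenvalues, which assigns a dimension $r$ to the graph. \citet{rg} extended this framework to curves with graphical smoothness $\beta$ and functional smoothness $\gamma$. Their rate is minimax for an anisotropic class and an upper bound for the mixed class; see Section~6 of \citet{bcg} for this clarification, due to Belitser and Ghosal. For discrete data, Theorem~6 of \citet{rg} assumes a complete common grid of $T$ points, and its rate for whole curves has a floor $T^{-1}$ however large the graph is. Their experiments, in contrast, delete half of the data at random and impute them. This destroys the reduction to a sequence model on which the theory rests. For curves with a common mean, \citet{cy} showed that independent measurement times remove the floor, because the times of all $n$ curves can be pooled. How many curves can be pooled on a given graph, and could coordinating the measurements pool more?

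Earlier results do not answer these questions. \citet{tyagi} studies partial measurements of vectors at the nodes, with upper bounds that are informative when the second Laplacian eigenvalue is large. \citet{chen} compare sampling strategies for scalar signals, and \citet{biau} identifies a design-deficiency term on Johnson graphs. Sharp results on recovery from samples typically either choose the sampling density freely \citep{krieg,dku} or rely on a sup-norm embedding \citep{fs}. Here the node budgets are given and the eigenvectors may be localized. \citet{pwx} express the minimax risk over an ellipsoid, for a given random design, as a supremum of expected traces of random matrices. That formula does not evaluate the risk in terms of the graph or compare designs. For exactly bandlimited signals, counting conditions on subsets of channels, in the spirit of \citet{landau}, are known to be necessary \citep{vb,sheng}.

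In this paper, we show that apart from noise, counting is the only obstruction. If a set of nodes supports more smooth degrees of freedom than it has measurements, some smooth signal escapes detection. If no set does, independent random times recover all signals to the corresponding accuracy. This is a quantitative, statistical analogue of the theorem of \citet{rado} on independent transversals. It needs no assumption on the graph, loses no logarithmic factor, and is uniform in the noise level. We find the exact range of $\beta$ in which it holds, and we construct priors that attain the rate. For the class of \citet{rg} with $\beta\le2$, the floor becomes $(n_*T)^{-\gamma}$, with an explicit graph invariant $n_*\in[1,n]$.

We write $\lesssim$ and $\asymp$ for comparisons up to constants, and $\preceq$ for the order of nonnegative definite matrices. The symbol $|\cdot|$ denotes Euclidean norm or cardinality. The all-ones vector is $\one$, and $\one_S$ denotes both the indicator of $S$ and multiplication by it.

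Section~\ref{sec:model} sets up the model and the priors. Section~\ref{sec:main} states the results, Section~\ref{sec:ill} evaluates them on examples, and Section~\ref{sec:disc} lists what remains open. All proofs are in the appendix.

\section{Model, prior and preliminaries}
\label{sec:model}

Let $V$ be a set of $n$ nodes with symmetric weights $w_{xy}\ge0$. The Laplacian is given by $v^\top\Lap v=\sum_{\{x,y\}}w_{xy}(v(x)-v(y))^2$. It has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $e_1,\dots,e_n$. Let $(\psi_j)_{j\ge1}$ be an orthonormal basis of $\mathbb{L}_2[0,1]$ consisting of continuous functions with $\psi_j^2\le2$, such as the cosine basis.

A signal is a family of curves $f_x=\sum_j\theta_j(x)\psi_j$, $x\in V$, with $\theta_j\in\RR^V$. For $\beta>0$, $\gamma>1/2$ and $0\le\eta\le\gamma$, put
\[
h_j(\lambda)=j^{2\gamma}+j^{2\eta}\lambda^\beta,\qquad
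\mathrm{H}_j=h_j(\Lap),\qquad
\cE(f)=\frac1n\sum_j\theta_j^\top\mathrm{H}_j\theta_j .
\]
Let $\HH$ be the Hilbert space with squared norm $\cE$, and let $\cH(Q)=\{f:\cE(f)\le Q^2\}$. Point evaluations are bounded on $\HH$ since $\gamma>1/2$. The choice $\eta=\gamma$, with weight $n^{2/r}$ on each edge, gives the mixed Sobolev ball of \citet{rg}. The choice $\eta=0$ gives the additive, or anisotropic, ball. The loss is $\|\hat f-f\|_\pi^2=\sum_x\pi_x\int_0^1(\hat f_x-f_x)^2$ for a probability vector $\pi$. We write $\|\cdot\|_n$ when $\pi$ is uniform.

A measurement at node $x$ and time $t$ returns $f_x(t)+\sigma\xi$, where $\sigma\ge0$ is known and $\xi$ is a fresh standard normal variable. An \emph{allocation} is a vector $T=(T_x)$ of nonnegative budgets. We put $T(S)=\sum_{x\in S}T_x$ and $\Tm=\diag(T_x)$. A \emph{scheme} chooses measurements one at a time and decides when to stop, using past results and randomization. It must make, for every $f\in\HH$ and every $x$, at most $T_x$ measurements at $x$ in expectation.

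An \emph{independent design} is the following simple scheme. Node $x$ receives $m_x$ independent uniform times, and each is measured with probability $p_x$, independently of everything else, where $m_xp_x=T_x$. Taking $p_x<1$ models data missing completely at random. Let $\Ri=\inf_{\hat f}\sup_{f\in\cH(Q)}\E_f\|\hat f-f\|_\pi^2$ be the minimax risk under any such design, and let $\Ro\le\Ri$ be the infimum of the minimax risk over all schemes. We call the problem \emph{balanced} if $\pi$ is uniform and all budgets equal one positive number, again denoted by $T$.

Two quantities describe these risks. For $S\subset V$, let $N_S(u)$ be the largest dimension of a linear space of signals that vanish outside $S$ and satisfy $\cE(f)\le u\|f\|_\pi^2$. The \emph{aliasing term} is
\begin{equation}\label{alias}
\cA(T)=\frac{Q^2}{\Lambda(T)},\qquad
\Lambda(T)=\min\{u>0: N_S(u)>T(S)\text{ for some }S\subset V\}.
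\end{equation}
The \emph{noise term} is
\begin{equation}\label{noise}
\cN(T)=\sup\Big\{\sum_{j,x}\pi_x\Omega_j(x,x):\ \Omega_j\succeq0,\ \
\Tm^{1/2}\Omega_j\Tm^{1/2}\preceq\sigma^2\I,\ \ \sum_j\tr(\mathrm{H}_j\Omega_j)\le nQ^2\Big\}.
\end{equation}

Both have simpler counterparts in the balanced case. Let $\mu_1\le\mu_2\le\cdots$ be the ordered numbers $h_j(\lambda_i)$. As shown in the appendix,
\begin{equation}\label{N0}
\cN_0\le\cN\le2\cN_0,\qquad \cN_0=\max_{k\ge1}\min\Big\{\frac{\sigma^2k}{nT},\frac{Q^2}{\mu_k}\Big\}.
\end{equation}
This is the familiar order of the minimax risk when all curves are observed continuously in white noise of level $\sigma/\sqrt T$. Next, let $\lambda_1(S)\le\dots\le\lambda_{|S|}(S)$ be the eigenvalues of the principal submatrix $\Lap_S$, and let $N_S^\circ(u)=|\{(i,j):h_j(\lambda_i(S))\le u\}|$. Define $\Lambda^\circ$ and $\cA^\circ$ by \eqref{alias} with $N_S^\circ$ in place of $N_S$.

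We use two priors, both for an independent design with $\sigma>0$. The first is a centered Gaussian process on $\HH$ with covariance operator $\Gamma$, whose Bayes risk we denote by $B(\Gamma)$. The second is for the balanced case and does not involve $\beta,\gamma,\eta$ or $Q$. Put
\[
\nu=\log(3+n+nT),\quad \tau=\frac{T}{80\nu^2},\quad
\ell_i=\max_x\sum_{k\le i}e_k(x)^2,\quad \cD=\{(i,j):j\ell_i\le\tau\}.
\]
Call $D\subset\cD$ a staircase if it is closed under decreasing either index; the empty set is allowed. The \emph{staircase prior} is the law of
\begin{equation}\label{prior}
f=\frac{\sigma}{\sqrt T}\sum_{(i,j)\in D}b_{ij}e_i\psi_j,
\end{equation}
where the staircase $D$ and the vector $b\in\RR^D$ have joint density proportional to $\exp(-16|D|-|b|)$. The elliptical Laplace density is borrowed from \citet{gvz}.

\section{Main results}
\label{sec:main}

We begin with the minimax risk. The graph is arbitrary and need not be connected.

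\begin{theorem}[Minimax risk and optimal design]\label{minimax}
There are constants $c,C>0$, depending only on $\gamma$, with the following properties. The bound $\Ro\ge c(\cN+\cA)$ always holds. Suppose that either
\begin{enumerate}
\item[(a)] $\beta\le1$ and $\eta=0$, with arbitrary $T$ and $\pi$; or
\item[(b)] $\beta\le2$ and the problem is balanced, with arbitrary $\eta\in[0,\gamma]$.
\end{enumerate}
Then, for all $\sigma\ge0$ and $Q>0$,
\[
c(\cN+\cA)\le\Ro\le\Ri\le C(\cN+\cA).
\]
In case (b), $\cA\asymp\cA^\circ$. In a balanced problem with any $\beta>0$, $\Ri\lesssim\cN+\cA^\circ$, with a constant depending only on $\beta$ and $\gamma$.
\end{theorem}

Case (a) allows nodes that are never measured, and a loss that concerns a single curve. In both cases the nodes may choose their times without knowing the graph or communicating. This fails as soon as $\beta$ exceeds the stated limits.

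\begin{theorem}[Sharpness of the thresholds]\label{sharp}
Take the cosine basis, $\sigma=0$, $Q=1$, uniform $\pi$, $p_x\equiv1$, and any $\gamma$ and $\eta$. If $\beta>1$, the ratio $\Ri/\Ro$ is unbounded over graphs and allocations. If $\beta>2$, it is unbounded over graphs with $T_x\equiv1$.
\end{theorem}

Beyond the thresholds, a tiny difference between two nearly equal curves can determine a third curve. Only simultaneous measurements can detect that difference.

The upper bound in Theorem~\ref{minimax} is attained by a Bayesian procedure.

\begin{theorem}[Contraction and coverage: known smoothness]\label{known}
Let $\sigma>0$ and assume (a) or (b). The Bayes risk $B(\Gamma)$ attains its maximum $B^*$ over $\{\Gamma\succeq0:\tr\Gamma\le Q^2\}$, and $B^*\asymp\cN+\cA$. The corresponding Gaussian prior $\Pi$ and its posterior mean $\hat f$ satisfy, for every $f^*\in\cH(Q)$,
\[
\E_{f^*}\|\hat f-f^*\|_\pi^2\le B^*,\qquad
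\E_{f^*}\int\|f-f^*\|_\pi^2\,d\Pi(f\mid Y)\le2B^*.
\]
For $K>1$, the ball $\{f:\|f-\hat f\|_\pi^2\le KB^*\}$ has both coverage and expected posterior probability at least $1-1/K$.
\end{theorem}

The proof rests on three lemmas. The first says that sampling acts like extra noise at each node, with variance equal to the error still present there. It is a rigorous matrix version of the learning-curve approximations of \citet{sollich}. Fix a prior with $\E\,\cE(f)\le Q^2$, and thin the independent design by replacing each $p_x$ by $qp_x$. Let $\Omega_j(q)$ be the expected posterior covariance matrix of $\theta_j$, and put $v_x(q)=\sum_j\Omega_j(q)(x,x)$.

\begin{lemma}\label{riccati}
For $\sigma>0$, $0<q\le1/2$ and every $j$,
\[
(q/16)\,\Tm^{1/2}\Omega_j(q)\Tm^{1/2}\preceq\diag\big(\sigma^2+v_x(q/2)\big).
\]
\end{lemma}

The second lemma is the main step. It shows that this extra noise can sustain only a small fraction of the error that generates it, unless the counting condition in \eqref{alias} is violated.

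\begin{lemma}\label{key}
Let $\sigma>0$. Suppose that $0\preceq\Omega_j\preceq\bar\Omega_j$, that $\sum_j\tr(\mathrm{H}_j\bar\Omega_j)\le nQ^2$, and that
\begin{equation}\label{dom}
\Tm^{1/2}\Omega_j\Tm^{1/2}\preceq\diag(\sigma^2+v_x)\quad\text{for all }j,
\qquad\text{where } v_x=\sum_j\bar\Omega_j(x,x).
\end{equation}
In case (a), for every $\alpha\in(0,1)$,
\[
\sum_{j,x}\pi_x\Omega_j(x,x)\le\alpha\sum_x\pi_xv_x+C_{\alpha,\gamma}(\cN+\cA).
\]
In a balanced problem with any $\beta>0$, the same holds with $12^\beta\cA^\circ$ in place of $\cA$.
\end{lemma}

The third lemma supplies second-order cutoffs on an arbitrary graph, and explains the threshold $\beta=2$. For $\kappa\ge0$, let $U(\kappa)=\operatorname{span}\{e_i:\lambda_i\le\kappa\}$, and define three counts:
\begin{itemize}
\item $n_S(\kappa)=|\{i:\lambda_i(S)\le\kappa\}|$;
\item $b_S(\kappa)$, the largest dimension of a space of vectors supported in $S$ on which $|\Lap v|\le\kappa|v|$;
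\item $c_S(\kappa)$, the largest dimension of a subspace of $U(\kappa)$ on which $|\one_Sv|^2\ge|v|^2/2$.
\end{itemize}

\begin{lemma}\label{local}
We have $b_S(\kappa)\le n_S(\kappa)\le c_S(2\kappa)$. Conversely, for every $S$ and all $\kappa_1,\dots,\kappa_J\ge0$, there is a set $S'$ such that
\[
|S'|\le2^{16}|S|,\qquad \sum_jc_S(\kappa_j)\le2\sum_jb_{S'}(12\kappa_j).
\]
\end{lemma}

The prior in Theorem~\ref{known} depends on the smoothness and is defined by an optimization. The explicit prior \eqref{prior} performs almost as well for all smoothness levels at once.

\begin{theorem}[Adaptation to smoothness]\label{adapt}
Consider a balanced problem with $\sigma>0$, and let $\Pi$ be the staircase prior. There is an event $G$, depending only on the design and of probability at least $1-2e^{-\nu}$, such that for all $\beta,\gamma,\eta,Q$,
\[
\sup_{f^*\in\cH(Q)}\E_{f^*}\Big[\one_G\int\|f-f^*\|_n^2\,d\Pi(f\mid Y)\Big]
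\le C_{\beta,\gamma}\Big(\cN+\nu^{\beta+4\gamma}\cA^\circ+\frac{\sigma^2}{nT}\Big).
\]
\end{theorem}

The last term is at most $\cN$ if $\sigma^2\le nTQ^2$. The posterior then contracts at the minimax rate up to a logarithmic factor on every graph when $\beta\le2$. For any $\beta$, it contracts at the exact rate whenever $\nu^{\beta+4\gamma}\cA^\circ\lesssim\cN$.

\section{Illustrations}
\label{sec:ill}

Consider first a common grid of $T$ times. Some nonzero combination of $\psi_1,\dots,\psi_{T+1}$ vanishes on the grid. Placing this curve at every node shows that the risk is at least $Q^2(T+1)^{-2\gamma}$ on every graph. To compare this with an independent design, define the \emph{pooling number}
\[
n_*=\min_{\emptyset\ne S\subset V}\frac{|S|}{\sum_{i\le|S|}(1+\lambda_i(S)^\beta)^{-1/(2\gamma)}}\in[1,n].
\]
We say that a sequence of connected graphs with edge weights $n^{2/r}$ has dimension $r$ if $n_V(\kappa)\asymp\min(n,1+\kappa^{r/2})$. This is the geometry condition of \citet{kz17} and \citet{rg} in counting form.

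\begin{corollary}[Mixed smoothness]\label{pool}
Let the problem be balanced, with $\eta=\gamma$ and $T\ge1$, and let $R$ stand for either $\Ro$ or $\Ri$.
\begin{enumerate}
\item[(i)] If $\beta\le2$, then $R\asymp\cN+Q^2(n_*T)^{-2\gamma}$ on every graph.
\item[(ii)] On vertex-transitive graphs, for any $\beta$, $R\asymp\cN+Q^2/\mu_{\lfloor nT\rfloor+1}$. In particular, $R\asymp\cN$ if $\sigma\ge Q$.
\item[(iii)] Let $\beta>\gamma$ and $r>1$. On graphs of dimension $r$, $R\lesssim\cN+Q^2(n^{1/r}T)^{-2\gamma}$. Attaching a path of $\lfloor n^{1/r}\rfloor$ nodes to any such graph, with $n$ now the total number of nodes, preserves the dimension and makes this bound sharp for large $n$.
\end{enumerate}
\end{corollary}

Thus a network of $n$ curves and dimension $r$ may pool the times of only $n^{1/r}$ of them. For example, let $T=\sigma=Q=1$, $r=6$, $\beta=2$ and $\gamma=1$. Then $\mu_k\asymp k^{2/3}$ for $k\le n$, so $\cN\asymp n^{-2/5}$. The risk has order $n^{-2/5}$ on the discrete torus, and order $n^{-1/3}$ once a path of $n^{1/6}$ nodes is attached. The two graphs have the same eigenvalue growth, and hence the same rate under continuous observation.

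Finally, suppose that only the curve at one node $o$ is of interest, with $\beta=1$, $\eta=0$ and any allocation. Each frequency $j$ contributes at most one dimension to $N_S$, and \eqref{alias} becomes a Green function formula:
\[
\cA=nQ^2\max_{S\ni o}\Big[\big(\Lap_S+(\lfloor T(S)\rfloor+1)^{2\gamma}\I\big)^{-1}\Big](o,o).
\]

\section{Discussion}
\label{sec:disc}

For complete data, the benefit of a graph is determined by its spectrum. For sparse data, it also depends on where the smooth signals live relative to the measurements, and Theorem~\ref{minimax} gives this dependence up to constants.

Several questions are not settled here. We have no formula valid on all graphs beyond the thresholds, where Theorem~\ref{sharp} shows that $\Ro$ and $\Ri$ need different ones. Unequal budgets with $\eta>0$ are not covered by the upper bound. We do not know whether the logarithm in Theorem~\ref{adapt} is necessary. The hardest signals in Corollary~\ref{pool}(iii) are large on a small set of nodes, as the Sobolev ball permits; an added sup-norm constraint defines a different problem. Errors that are correlated along a curve also remain to be treated.

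\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We first record two elementary facts. The forms $\cE$ and $\|\cdot\|_\pi^2$ are block diagonal in $j$, so $N_S(u)$ is a sum of counts over $j$. For an integer $m\ge1$ and $m(j-1)<j'\le mj$, we have $h_{j'}\le m^{2\gamma}h_j$. Hence $N_S(m^{2\gamma}u)\ge mN_S(u)$ and $\Lambda(mT)\le m^{2\gamma}\Lambda(T)$, and likewise for $N_S^\circ$ and $\Lambda^\circ$. Dividing the matrices in \eqref{noise} by $a$ handles $\cN$. Thus, for real $a\ge1$,
\begin{equation}\label{scale}
\cA(T/a)\le(2a)^{2\gamma}\cA(T),\quad
\cA^\circ(T/a)\le(2a)^{2\gamma}\cA^\circ(T),\quad
\cN(T/a)\le a\,\cN(T).
\end{equation}
Next, in a balanced problem,
\begin{equation}\label{dim}
\sigma^2N_V(u)/(nT)\le\cN_0\qquad\text{whenever }u<Q^2/\cN_0 .
\end{equation}
Indeed, if $k=N_V(u)\ge1$, then $Q^2/\mu_k>\cN_0$, which forces $\sigma^2k/(nT)\le\cN_0$. Splitting the trace in \eqref{noise} according to whether $h_j(\lambda_i)\le u$ gives $\cN\le\sigma^2N_V(u)/(nT)+Q^2/u$, so $\cN\le2\cN_0$. A multiple of the projection onto the first $k$ modes gives $\cN\ge\cN_0$. This proves \eqref{N0}.

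\begin{proof}[Proof of the lower bound in Theorem~\ref{minimax}]
\emph{Aliasing term.} Let $u=\Lambda(8T)\le8^{2\gamma}\Lambda(T)$. There are a set $S$ and a space $W$ of signals supported in $S$, of dimension $d>8T(S)$, on which $\cE\le u\|\cdot\|_\pi^2$. Draw $f$ uniformly from the sphere $\|f\|_\pi^2=Q^2/u$ of $W$, which lies in $\cH(Q)$. We may assume that $\hat f\in W$.

Reveal the noise and the randomization in advance, and let $k=\lfloor d/2\rfloor$. Each measurement in $S$ is then a linear functional on $W$, and other measurements carry no information. At each of the first $k$ measurements in $S$, reveal the coordinate of $f$ along a new unit vector. Choose it orthogonal to the earlier ones and such that the revealed coordinates determine the measurement. If the scheme stops sooner, reveal further coordinates until there are $k$.

By rotation invariance and induction, the revealed coordinates have the law of the first $k$ coordinates in a fixed basis, and the remaining component is conditionally uniform on a sphere. By symmetry, its squared norm $\zeta$ is at least $Q^2/(2u)$ with probability at least $1/2$. Let $A$ be the event that at most $k$ measurements are made in $S$. It has probability at least $3/4$ by Markov's inequality. The revealed information determines both $A$ and the value of $\hat f$ on $A$. Hence the Bayes risk is at least $\E[\one_A\zeta]\ge Q^2/(8u)$.

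\emph{Noise term.} Take matrices feasible in \eqref{noise}, finitely many of them nonzero, with objective value $s$. Let $(u_{jl})_l$ be an orthonormal eigenbasis of $\Omega_j^{1/2}\diag(\pi)\Omega_j^{1/2}$, and put $v_{jl}=\Omega_j^{1/2}u_{jl}$ and $\phi_{jl}=v_{jl}\psi_j$. The signals $\phi_{jl}$ are orthogonal for $\|\cdot\|_\pi$, and
\[
\sum\|\phi_{jl}\|_\pi^2=s,\qquad \sum\cE(\phi_{jl})\le Q^2,\qquad v_{jl}^\top\Tm v_{jl}\le\sigma^2 .
\]
Let $f=\frac14\sum\pm\phi_{jl}$ with independent fair signs. By the chain rule, the Kullback--Leibler divergence caused by changing one sign is at most
\[
\frac{1}{2\sigma^2}\sum_xT_x\sup_t\big(v_{jl}(x)\psi_j(t)/2\big)^2\le\frac14 .
\]
If $\sigma=0$, the change affects only unmeasured nodes. In either case the total variation distance is at most $1/2$, and Assouad's lemma bounds the average risk below by $s/32$. Projecting $\hat f$ onto the convex hull of these signals does not increase the loss, and makes it at most $s/4$. Since $\E\,\cE(f)\le Q^2/16$, the event $f\notin\cH(Q)$ has probability at most $1/16$. The maximal risk over $\cH(Q)$ is therefore at least $s/32-s/64=s/64$.
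\end{proof}

\begin{proof}[Proof of Lemma~\ref{riccati}]
Fix $j$ and $a\in\RR^V$, and put $\varphi(q)=a^\top\Omega_j(q)a$. Call each of the $\sum_xm_x$ potential measurements a slot. For a slot $s$ at node $x$, let $\Omega^0$ and $\Omega^0-\Delta_s$ be the expected posterior covariances of $\theta_j$ given that $s$ is unmeasured and measured, respectively. Let $v_x^0$ be the analogue of $v_x(q)$ given that $s$ is unmeasured. Then
\[
0\preceq\Delta_s\preceq\Omega^0,\qquad \Omega_j(q)=\Omega^0-qp_x\Delta_s,\qquad
v_x^0\le\frac{v_x(q)}{1-qp_x}\le2v_x(q).
\]
The quantity $\varphi$ is multi-affine in the inclusion probabilities of the slots, so
$-\varphi'(q)=\sum_sp_{x(s)}\,a^\top\Delta_sa$.

Let $\tilde f$, with coefficients $\tilde\theta_j$, be the posterior mean without slot $s$. Let $t_s$ and $Y_s$ be the time and the result of that slot, and put $Z=(Y_s-\tilde f_x(t_s))\psi_j(t_s)$. Since $t_s$ is uniform and independent of $(f,\tilde f)$,
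\[
\E[Z\,a^\top(\theta_j-\tilde\theta_j)]=(\Omega^0a)(x),\qquad \E Z^2\le2(\sigma^2+v_x^0).
\]
The posterior mean that uses $s$ is at least as accurate as $a^\top\tilde\theta_j$ plus the best multiple of $Z$. Hence $(\Omega^0a)(x)^2\le2(\sigma^2+v_x^0)\,a^\top\Delta_sa$. By the Cauchy--Schwarz inequality, also $(\Delta_sa)(x)^2\le v_x^0\,a^\top\Delta_sa$. Since $2(\sqrt2+1/2)^2<8$, these give
\[
(\Omega_j(q)a)(x)^2\le8(\sigma^2+v_x(q))\,a^\top\Delta_sa .
\]
Take $a=\Tm^{1/2}b$ with $b\neq0$, sum over slots, and apply the Cauchy--Schwarz inequality again:
\[
-\varphi'(q)\ge\frac18\sum_x\frac{T_x\,(\Omega_j(q)a)(x)^2}{\sigma^2+v_x(q)}
\ge\frac{\varphi(q)^2}{8\sum_xb(x)^2(\sigma^2+v_x(q))}.
\]
Both $\varphi$ and $v_x$ are nonincreasing. If $\varphi(q)>0$, integrating $(1/\varphi)'$ over $[q/2,q]$ yields $\varphi(q)\le(16/q)\sum_xb(x)^2(\sigma^2+v_x(q/2))$, as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{local}]
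The inequality $b_S\le n_S$ follows from $v^\top\Lap v\le|v||\Lap v|$. Next, let $P$ be the projection onto $U(2\kappa)$, and let $v$ be supported in $S$ with $v^\top\Lap v\le\kappa|v|^2$. Then $|Pv|^2\ge|v|^2/2$, and
\[
|\one_SPv|\,|v|\ge\langle Pv,v\rangle=|Pv|^2\ge|Pv|\,|v|/\sqrt2 .
\]
So $P$ is injective on any space of such vectors, and $n_S(\kappa)\le c_S(2\kappa)$.

For the converse, we may assume that all $\kappa_j>0$, since the counts are right-continuous and there are finitely many sets. We may also assume that $d=\sum_jc_S(\kappa_j)\ge1$. Choose subspaces $W_j\subset U(\kappa_j)$ realizing $c_S(\kappa_j)$. List their orthonormal bases together as $v_1,\dots,v_d$, and let $k_l$ be the value $\kappa_j$ that belongs to $v_l$. The matrices $R_l=(\I+\Lap/k_l)^{-1}$ are symmetric and stochastic. Put $\delta=2^{-8}$.

\emph{Step 1: a maximal inequality.} We prove the following form of Hopf's maximal lemma: there is a set $A$ with $|A|\le|S|/\delta$ such that $R_l\one_S\le\delta$ outside $A$ for all $l$. Let $k_0=\min_lk_l$, and let $a$ minimize $\frac12a^\top(\Lap+k_0\I)a-\langle\one_S-\delta\one,a\rangle$ over $a\ge0$. Then $(\Lap+k_0\I)a\ge\one_S-\delta\one$, with equality on $A=\{a>0\}$. Since $\sum_{x\in A}(\Lap a)(x)\ge0$, summing over $A$ gives $\delta|A|\le|S|$. Applying $R_l$ to $\one_S-\delta\one\le(\Lap+k_l\I)a$ gives $R_l\one_S\le\delta\one+k_la$, which proves the claim.

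\emph{Step 2: a joint cutoff.} Put $g_l=(\I+\Lap/k_l)v_l$, so that $|g_l|\le2$, and let $\omega=2\delta\sqrt{d/|S|}$. Over $n\times d$ matrices $X$ with columns $X_l$ and rows $X(x)$, minimize
\[
\sum_l\Big\{\tfrac12X_l^\top(\Lap+k_l\I)X_l-\langle g_l,X_l\rangle\Big\}+\omega\sum_x|X(x)|.
\]
At the minimum, $\Lap X_l+k_lX_l+Z_l=g_l$, where the row $Z(x)$ is a subgradient of $\omega|\cdot|$ at $X(x)$. Thus $|Z(x)|\le\omega$ everywhere, and $Z(x)=\omega X(x)/|X(x)|$ on $S'=\{x:X(x)\ne0\}$.

We use the monotonicity argument of \citet{brezis}. Subgradients of a convex function are monotone, so
\[
\sum_l\langle Z_l,\Lap X_l\rangle=\sum_{\{x,y\}}w_{xy}\langle Z(x)-Z(y),X(x)-X(y)\rangle\ge0 .
\]
Also $\langle Z_l,X_l\rangle\ge0$ and $\langle\Lap X_l,X_l\rangle\ge0$ for each $l$. Squaring the optimality equation and summing gives
\[
\sum_l|\Lap X_l|^2+\sum_l|Z_l|^2\le4d .
\]
In particular, $|S'|\le4d/\omega^2=2^{16}|S|$. The vectors $u_l=k_lX_l$ are supported in $S'$ and satisfy $\sum_l|\Lap u_l|^2/k_l^2\le4d$ and $v_l-u_l=R_lZ_l$. By Jensen's inequality and Step~1,
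\[
\sum_l|\one_S(v_l-u_l)|^2\le\sum_y\sum_lZ_l(y)^2(R_l\one_S)(y)\le4d\delta+\omega^2|A|\le8d\delta .
\]

\emph{Step 3: counting.} Define linear maps $M_j$ on $W_j$ by $v_l\mapsto u_l$. The quadratic forms
\[
8|\one_S(v-M_jv)|^2+|\Lap M_jv|^2/(16\kappa_j^2),\qquad v\in W_j,
\]
have total trace at most $64d\delta+d/4=d/2$. So they are bounded by $|v|^2$ on subspaces $W_j'\subset W_j$ of total dimension at least $d/2$. For $v\in W_j'$,
\[
|M_jv|\ge|v|/\sqrt2-|v|/\sqrt8=|v|/\sqrt8,\qquad
|\Lap M_jv|\le4\kappa_j|v|\le12\kappa_j|M_jv| .
\]
Hence $b_{S'}(12\kappa_j)\ge\dim W_j'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key} in case (a)]
For $\beta<1$, the matrix $\Lap^\beta$ is a positive multiple of $\int_0^\infty(\I-e^{-t\Lap})t^{-1-\beta}dt$, so it is itself a graph Laplacian. We may therefore take $\beta=1$. By monotone convergence, we may assume that only finitely many $\Omega_j$ are nonzero.

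Let $g$ be a centered Gaussian signal whose coefficient vectors are independent with covariances $\Omega_j$. For a random curve $X$, write $[X]^2=\E\int X^2$. We must bound $\sum_x\pi_x[g_x]^2$. Put
\[
s_x=(\sigma^2+v_x)^{1/2},\qquad
\delta_{xy}^2=\sum_j(\one_{\{x\}}-\one_{\{y\}})^\top\bar\Omega_j(\one_{\{x\}}-\one_{\{y\}}).
\]
Then $[g_x]\le s_x$, $[g_x-g_y]\le\delta_{xy}$ and $|s_x-s_y|\le\delta_{xy}$. Moreover,
\[
\sum_jj^{2\gamma}\tr\bar\Omega_j+\sum_{\{x,y\}}w_{xy}\delta_{xy}^2\le nQ^2 .
\]

\emph{Step 1: cutoffs.} Call $\chi:V\to[0,1]$ a $K$-cutoff if $\min(s_x,s_y)|\chi_x-\chi_y|\le K\delta_{xy}$ for all $x,y$. Suppose that $g=\sum_ld^l$ with independent centered summands, and that each $\chi^l$ is a $K$-cutoff. If $s_y\le s_x$, then
\[
\sum_l[\chi_x^ld_x^l-\chi_y^ld_y^l]^2
\le2\sum_l[d_x^l-d_y^l]^2+\frac{2K^2\delta_{xy}^2}{s_y^2}\sum_l[d_y^l]^2
\le(2+2K^2)\delta_{xy}^2 .
\]
A cutoff does not increase the temporal part of $\cE$. Therefore
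\begin{equation}\label{cut}
\sum_l\E\,\cE(\chi^ld^l)\le(2+2K^2)Q^2 .
\end{equation}

\emph{Step 2: nodes with $v_x\le\sigma^2$.} The function $\chi_x=\sigma/s_x$ is a $1$-cutoff. By \eqref{dom} and \eqref{cut}, the coefficient covariances of $\chi g/2$ are feasible in \eqref{noise}. Since $\chi_x^2\ge1/2$ when $v_x\le\sigma^2$, these nodes contribute at most $8\cN$.

\emph{Step 3: halving the rank.} Let $\epsilon=\sqrt{\alpha/8}$ and $u=\frac12\Lambda(\epsilon^2T/2)$. Starting from $g^0=g$, we construct centered Gaussian signals $g^l$, each a conditional expectation of the previous one. Let $k_l$ be the rank of the covariance of $g^l$. Define
\[
\chi_x^l=\min\Big\{1,\Big(\frac{[g_x^l]}{\epsilon s_x}-1\Big)_+\Big\},\qquad S_l=\{x:\chi_x^l>0\}.
\]
The covariance of $g^l$ is dominated by that of $g$, which has two consequences. First, if $s_y\le s_x$,
\[
s_y\Big|\frac{[g_x^l]}{s_x}-\frac{[g_y^l]}{s_y}\Big|
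\le[g_x^l-g_y^l]+\frac{[g_x^l]}{s_x}|s_x-s_y|\le2\delta_{xy},
\]
so $\chi^l$ is a $(2/\epsilon)$-cutoff. Second, by \eqref{dom}, the signal $(T_x^{1/2}g_x^l/s_x)_x$ has covariance at most the identity, and of rank at most $k_l$. Taking the trace gives $\epsilon^2T(S_l)\le k_l$. By the choice of $u$,
\[
N_{S_l}(u)\le\epsilon^2T(S_l)/2\le k_l/2 .
\]
By the spectral theorem, there are at most $k_l/2$ linear functionals such that $\|f\|_\pi^2\le\cE(f)/u$ for every signal $f$ supported in $S_l$ on which they vanish. Let $\xi^l$ be the vector of their values at $\chi^lg^l$, and put
\[
g^{l+1}=\E[g^l\mid\xi^l],\qquad d^l=g^l-g^{l+1}.
\]
Then $k_{l+1}\le k_l/2$, so $g^l=0$ eventually and $g=\sum_ld^l$. The $d^l$ are independent, because $d^l$ is independent of $\xi^l$ and all later terms are functions of $\xi^l$. The functionals take the value $\xi^l-\E[\xi^l\mid\xi^l]=0$ at $\chi^ld^l$. By \eqref{cut},
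\[
\sum_l\E\|\chi^ld^l\|_\pi^2\le(2+8/\epsilon^2)Q^2/u ,
\]
regardless of the number of steps.

Finally, $[g_x^l]^2=\sum_{l'\ge l}[d_x^{l'}]^2$, and $\chi_x^l=1$ until $[g_x^l]$ first drops to $2\epsilon s_x$ or below. Hence
\[
[g_x]^2\le\sum_l[\chi_x^ld_x^l]^2+4\epsilon^2s_x^2 .
\]
If $v_x>\sigma^2$, the last term is at most $\alpha v_x$. Summing over these nodes with weights $\pi_x$, adding Step~2 and using \eqref{scale} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key} in the balanced case]
Put
\[
\rho=\alpha T/8,\qquad u=\tfrac12\min\{12^{-\beta}\Lambda^\circ(2^{-17}\rho),\,Q^2/\cN_0\}.
\]
For $j^{2\gamma}\le u$, define $\kappa_j$ by $h_j(\kappa_j)=u$. Since $h_j(12\kappa_j)\le12^\beta u$, Lemma~\ref{local} gives, for every $S$,
\begin{equation}\label{hall}
\sum_jc_S(\kappa_j)\le2N_{S'}^\circ(12^\beta u)\le2^{-16}\rho|S'|\le\rho|S| .
\end{equation}
On $\bigoplus_j\RR^V$, let $F=\bigoplus_j\Omega_j^{1/2}$, and let $P$ be the orthogonal projection onto $\bigoplus_jU(\kappa_j)$. Its rank $d=N_V(u)$ is at most $\rho n$, by \eqref{hall} with $S=V$. We must bound $\|F\|_{\mathrm{HS}}^2/n$, and we know that $\|(\I-P)F\|_{\mathrm{HS}}^2\le nQ^2/u$.

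Order the $v_x$ as $v_{(1)}\ge\dots\ge v_{(n)}$, and write $s_k(\cdot)$ for the $k$th singular value. For $1\le k\le d$, let $S$ consist of the first $\lceil k/\rho\rceil-1$ nodes in this order, so that $\rho|S|<k$. By \eqref{hall}, $|z|\le\sqrt2\,|\one_{S^c}z|$ on a subspace of the range of $P$ of codimension at most $k-1$. The min-max principle gives
\[
s_{2k-1}(PF)\le\sqrt2\,s_k(\one_{S^c}PF)\le\sqrt2\,\big\{s_1(\one_{S^c}F)+s_k((\I-P)F)\big\}.
\]
By \eqref{dom}, $s_1(\one_{S^c}F)^2\le(\sigma^2+v_{(\lceil k/\rho\rceil)})/T$. Also
$\sum_{k\le d}v_{(\lceil k/\rho\rceil)}\le\int_0^{\rho n}v_{(\lceil t/\rho\rceil)}\,dt=\rho\sum_xv_x$.
Since $\|PF\|_{\mathrm{HS}}^2\le2\sum_{k\le d}s_{2k-1}(PF)^2$, we obtain
\[
\frac{\|F\|_{\mathrm{HS}}^2}{n}\le\frac{8\sigma^2d}{nT}+\frac{8\rho}{nT}\sum_xv_x+\frac{9Q^2}{u}.
\]
The claim follows from \eqref{dim} and \eqref{scale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{known} and of the rest of Theorem~\ref{minimax}]
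Write $\epsilon^2=\cN+\cA$ in case (a), and $\epsilon^2=\cN+12^\beta\cA^\circ$ in a balanced problem. Assume first that $\sigma>0$.

\emph{Step 1: every Bayes risk is small.} Fix a prior with $\E\,\cE(f)\le Q^2$, and let $\Phi(q)=\sum_x\pi_xv_x(q)\le nQ^2$. We have $\Omega_j(q)\preceq\Omega_j(q/2)\preceq\E\,\theta_j\theta_j^\top$. By Lemma~\ref{riccati}, Lemma~\ref{key} applies to the first two of these matrices with the allocation $qT/16$. Taking $\alpha=2^{-2\gamma-1}$ and using \eqref{scale}, we get
\[
\Phi(q)\le2^{-2\gamma-1}\Phi(q/2)+C_\gamma\,q^{-2\gamma}\epsilon^2,\qquad 0<q\le1/2 .
\]
Iteration over dyadic $q$, as in the multilevel method of \citet{krieg}, gives $\Phi(1)\le\Phi(1/2)\lesssim\epsilon^2$. In particular, $B(\Gamma)\lesssim\epsilon^2$ whenever $\tr\Gamma\le Q^2$.

\emph{Step 2: a saddle point.} This step is standard; compare \citet{pwx}. For an estimator $M$ that is linear in the responses given the design, let $\mathcal{R}(M,\Gamma)$ be its average risk under the Gaussian prior with covariance $\Gamma$. This is affine in $\Gamma$, and $\mathcal{R}(M,f\otimes f)$ is the risk at $f$.

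Given the design, the risk of a fixed linear map has the form $\tr(A\Gamma)+\text{constant}$ with $A$ compact, and so is weak$^*$ continuous in $\Gamma$. The conditional Bayes risk is the infimum of these functions, and is thus upper semicontinuous. It is bounded by $nQ^2$, so $B$ is upper semicontinuous by Fatou's lemma. The set $\{\Gamma\succeq0:\tr\Gamma\le Q^2\}$ is weak$^*$ compact and metrizable, so $B$ has a maximizer $\Gamma_0$.

For $f^*\in\cH(Q)$ and $0<t<1$, let $M_t$ be the posterior mean under $\Gamma_t=(1-t)\Gamma_0+t\,f^*\otimes f^*$. Then
\[
B^*\ge B(\Gamma_t)=\mathcal{R}(M_t,\Gamma_t)\ge(1-t)B^*+t\,\mathcal{R}(M_t,f^*\otimes f^*).
\]
So the risk of $M_t$ at $f^*$ is at most $B^*$. Since $\sigma>0$, $M_t$ converges to $\hat f$ for each design as $t\to0$. Fatou's lemma gives $\E_{f^*}\|\hat f-f^*\|_\pi^2\le B^*$, and hence $\Ri\le B^*\lesssim\epsilon^2$. The posterior variance depends only on the design and has mean $B^*$. This gives the second inequality of Theorem~\ref{known}, and Markov's inequality gives the statements about the ball.

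If $\sigma=0$, add artificial noise of level $\sigma'$ and let $\sigma'\downarrow0$. The feasible sets in \eqref{noise} are nested and compact in the product topology. The objective is continuous on them, because its tail in $j$ is uniformly small. So $\cN$ converges to its value at $\sigma=0$, and $\Ri\lesssim\epsilon^2$ persists.

\emph{Step 3: $\cA\asymp\cA^\circ$ in case (b).} Let $u=\Lambda^\circ(2^{17}T)$, choose $S$ with $N_S^\circ(u)>2^{17}T|S|$, and let $h_j(\kappa_j)=u$ for $j^{2\gamma}\le u$. For $\beta\le2$, Jensen's inequality gives $v^\top\Lap^\beta v\le|\Lap v|^\beta|v|^{2-\beta}$. With Lemma~\ref{local}, this yields
\[
2^{17}T|S|<\sum_jn_S(\kappa_j)\le\sum_jc_S(2\kappa_j)\le2\sum_jb_{S'}(24\kappa_j)\le2N_{S'}(24^\beta u).
\]
Thus $N_{S'}(24^\beta u)>T|S'|$, and $\Lambda(T)\le24^\beta u\lesssim\Lambda^\circ(T)$. So $\cA^\circ\lesssim\cA$. The reverse bound follows from $\cA\lesssim\Ri\lesssim\cA^\circ$ at $\sigma=0$. Together with the lower bound, this proves both theorems.
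\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Fix an integer $M$. In each case we construct a sequence of graphs with $\lambda_2\le2$, and vectors $z$ in the span of the first two eigenvectors, with the following properties:
\begin{enumerate}
\item[1.] The Gram matrix of $\one$ and $z$ for $\|\cdot\|_n$ eventually has its eigenvalues between two positive absolute constants.
\item[2.] The allocation places $M$ measurements at nodes where $z=0$, $M$ at nodes where $z=\delta$, and at most one elsewhere.
\item[3.] Along the sequence, $\delta\to0$ and $n\lambda_3^{-\beta}=o(\delta^2)$.
\end{enumerate}

\emph{The graphs for $\beta>2$.} Take a clique with edge weights $W\to\infty$, split into halves $A$ and $A'$ of $M$ nodes each. Join one more node $o$ to each node of $A'$ with weight $1/M$, and let $T_x\equiv1$. The centered indicator of $o$ shows that $\lambda_2\le2$, while $\lambda_3\ge2MW$. Vectors supported on one half and summing to zero are eigenvectors with eigenvalue at least $2MW$. So the second eigenvector takes constant values $a,a',b$ on $A,A',\{o\}$. Its equations give $(2MW-\lambda_2)(a'-a)=(b-a')/M$. Shift and rescale it to obtain $z$ with $z=0$ on $A$ and $z(o)=\sqrt n$. Then $\delta\sim\sqrt n/(2M^2W)$ on $A'$, and properties 1--3 hold.

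\emph{The graphs for $\beta>1$.} Take two cliques $A$ and $A'$ with unit weights and $k\to\infty$ nodes each. Join one more node $y$ to each node of $A$ with weight $W=\log k$, and to each node of $A'$ with weight $1$. Give budget $M$ to $y$ and to one node of $A$, and zero to the rest. The centered indicator of $A'$ shows that $\lambda_2\le2$. Vectors supported on one clique and summing to zero are eigenvectors with eigenvalue at least $k$. The other three eigenvalues sum to $(k+1)(W+1)$, so $\lambda_3\ge k$. The values $a,a',b$ of the second eigenvector on $A,A',\{y\}$ satisfy
\[
W(a-b)=\lambda_2a,\qquad a'-b=\lambda_2a',\qquad k(a+a')+b=0 .
\]
Hence $|b|\le|a'|$, $a/a'\to-1$, $b/a\to1$ and $\lambda_2\to2$. Shift and rescale to obtain $z=0$ on $A$ and $z=1$ on $A'$. Then $\delta=z(y)\sim1/W$, and properties 1--3 hold.

\emph{A paired design.} Write $f\in\cH(1)$ as $f=g_1\one+g_2z+\zeta$, where $g_1,g_2$ are curves and $\zeta$ is orthogonal to the first two eigenvectors. Then $\sum_x\int\zeta_x^2\le n\lambda_3^{-\beta}=o(\delta^2)$. By property~1, $g_1$ and $g_2$ lie in a fixed Sobolev ball of order $\gamma$, which is bounded and equicontinuous. Draw $M$ uniform times. At each of them, measure one node with $z=0$ and one with $z=\delta$. The first result, and the difference of the two divided by $\delta$, estimate $g_1$ and $g_2$ at that time with mean squared error $o(1)$. Nearest-neighbor interpolation gives $\limsup\Ro\le\epsilon_M$, where $\epsilon_M\to0$ as $M\to\infty$.

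\emph{The independent design.} Let $J\le2M+1$ be the number of measurements. Take $f=g_1\one+g_2z$ with $g_1$ and $g_2$ independent. Let $g_2$ be uniform on a circle of radius $\rho$ in the span of $\psi_1,\psi_2$, and let $g_1$ be uniform on a small ball in the span of $\psi_1,\dots,\psi_J$. We can ensure $f\in\cH(1)$ with $\rho>0$ independent of $M$.

Reveal the value of $g_2$ at the time of the extra measurement, if there is one. The remaining data amount to the $J$ values of $g_1$, shifted by $O(\delta)$. The times are almost surely distinct and the cosines form a Chebyshev system, so these values have a joint density given the times. Translation is continuous in $\mathbb{L}_1$. Hence the joint law of $g_2$ and the data converges in total variation to the law with no shift. In that limit at most one linear functional of $g_2$ is observed, and the Bayes risk for $g_2$ is at least $\rho^2/2$. Since $g_2$ is bounded, the Bayes risks converge. By property~1, $\liminf\Ri\gtrsim\rho^2$. Letting $M\to\infty$ completes the proof.
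\end{proof}

\begin{proof}[Proof of Theorem~\ref{adapt}]
\emph{Step 1: $\cD$ contains the relevant modes.} We use a standard heat kernel truncation \citep{gmt,abs}. Let $(i,j)\notin\cD$, let $x$ attain $\ell_i$, and let $\kappa>\lambda_i$. The probability vector $v=e^{-\Lap/\kappa}\one_{\{x\}}$ satisfies $|v|^2\ge\max(e^{-2}\ell_i,1/n)$. By Jensen's inequality,
\[
\exp\Big(\frac{2\,v^\top\Lap v}{\kappa|v|^2}\Big)\le\frac{v^\top e^{2\Lap/\kappa}v}{|v|^2}=\frac1{|v|^2}\le n .
\]
The vector $\tilde v=(v-|v|^2/4)_+$ satisfies $|\tilde v|^2\ge|v|^2/2$ and $\tilde v^\top\Lap\tilde v\le v^\top\Lap v$. Its support has at most $4/|v|^2\le30/\ell_i$ nodes. Letting $\kappa\downarrow\lambda_i$, we find $S$ with $|S|<30j/\tau$ and $\lambda_1(S)\le\nu\lambda_i$. Then $N_S^\circ(\nu^\beta h_j(\lambda_i))\ge j>\tau|S|/30$, so $h_j(\lambda_i)\ge\nu^{-\beta}\Lambda^\circ(\tau/30)$. Consequently, for
\[
u=\tfrac12\min\{\nu^{-\beta}\Lambda^\circ(\tau/30),\,Q^2/\cN_0\},
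\]
the set $D^*=\{(i,j):h_j(\lambda_i)\le u\}$ is a staircase in $\cD$. By \eqref{dim} and \eqref{scale}, its size $d^*$ satisfies
\begin{equation}\label{oracle}
\sigma^2d^*/(nT)+Q^2/u\lesssim\cN+\nu^{\beta+4\gamma}\cA^\circ .
\end{equation}

\emph{Step 2: the event $G$.} Since $\ell_i\ge1/n$, for every $x$,
\[
\sum_{(i,j)\in\cD}e_i(x)^2\le\sum_{j\le n\tau}\tau/j\le2\tau\nu .
\]
In particular, $|\cD|\le2n\tau\nu\le e^\nu$. Let $X$ have one row $(T^{-1/2}e_i(x)\psi_j(t))_{(i,j)\in\cD}$ for each measurement $(x,t)$. Then $X^\top X$ has mean $\I$, and is a sum of independent nonnegative definite matrices of norm at most $\omega=1/(20\nu)$. By the matrix Chernoff inequality \citep[Theorem~1.1]{tropp}, the spectrum of such a sum lies in $[1/2,3/2]$ except with probability at most $2|\cD|e^{-1/(10\omega)}\le2e^{-\nu}$. Let $G$ be the event that it does.

\emph{Step 3: the posterior on $G$.} Let $b^*$ represent, as in \eqref{prior}, the projection of $f^*$ onto the modes in $D^*$. Then $Y/\sigma=Xb^*+\rho+\xi$, where $\xi$ is standard normal, $\rho$ depends only on the design, and $\E|\rho|^2\le nTQ^2/(\sigma^2u)$. With $z=b-b^*$, the log-likelihood ratio of $b$ to $b^*$ is $\langle\rho+\xi,Xz\rangle-|Xz|^2/2$.

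In the denominator of Bayes' formula, keep only the model $D^*$. Symmetrizing $z\mapsto-z$ and using $|z|\le1+|z|^2/4$ bounds it below by
\[
e^{-16d^*-|b^*|-1}\int_{\RR^{D^*}}e^{-|z|^2}dz\ge e^{-16d^*-|b^*|-1}.
\]
For a model $D$, let $P_D$ project onto the columns of $X$ indexed by $D\cup D^*$. The log-likelihood ratio is at most $-|z|^2/8+2|\rho|^2+2|P_D\xi|^2$. Also $-|b|\le-|b^*|+8+|z|^2/32$ and $\int_{\RR^D}e^{-|z|^2/16}db\le e^{2|D|}$. By Jensen's inequality,
\[
\tfrac1{32}\E[|z|^2\mid Y]\le\log\E[e^{|z|^2/32}\mid Y]\le16d^*+9+2|\rho|^2+\log\Sigma,
\]
where $\Sigma=\sum_De^{-14|D|+2|P_D\xi|^2}$. There are at most $2^d$ staircases of size $d$, and $2^{3/2}e^{-7/4}<1/2$. Therefore
\[
\E_\xi\log\Sigma\le8\log\E_\xi\Sigma^{1/8}
\le8\log\sum_{d\ge0}2^de^{-7d/4}2^{(d+d^*)/2}\le6+3d^* .
\]
Finally, $\|f-f^*\|_n^2\le2\sigma^2|z|^2/(nT)+2Q^2/u$. Averaging over the design and applying \eqref{oracle} proves the theorem.
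\end{proof}

\begin{proof}[Proof of Corollary~\ref{pool}]
(i) Put $\omega_i=(1+\lambda_i(S)^\beta)^{-1/(2\gamma)}$, so that $N_S^\circ(u)=\sum_i\lfloor u^{1/(2\gamma)}\omega_i\rfloor$. Since $a-1<\lfloor a\rfloor\le a$,
\[
Tn_*\le\Lambda^\circ(T)^{1/(2\gamma)}\le(T+1)n_*
\]
for every $\beta$. Now apply Theorem~\ref{minimax}.

(ii) On a vertex-transitive graph, the projection onto $U(\kappa)$ has constant diagonal $n_V(\kappa)/n$. Taking a trace gives $n_S(\kappa)\le c_S(2\kappa)\le2|S|\,n_V(2\kappa)/n$. So $N_S^\circ(u)>T|S|$ implies $N_V(2^\beta u)>nT/2$, and then $N_V(2^{\beta+2\gamma}u)>nT$. Hence $\Lambda^\circ(T)\gtrsim\mu_k\ge\Lambda(T)$ for $k=\lfloor nT\rfloor+1$, and the general bounds of Theorem~\ref{minimax} match. The last claim follows from $\cN_0\ge\min(\sigma^2,Q^2/\mu_k)$ and $\mu_k\ge1$.

(iii) Let $v$ be supported in $S\ne V$. Summing $|v(y)^2-v(y')^2|$ along a simple path from $x$ to $S^c$ gives
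\[
v(x)^2\le2n^{-1/r}(v^\top\Lap v)^{1/2}|v| .
\]
So the projection onto the first $i$ eigenvectors of $\Lap_S$ has diagonal entries at most $2n^{-1/r}\lambda_i(S)^{1/2}$. Its trace is $i$, whence $\lambda_i(S)\ge\{in^{1/r}/(2|S|)\}^2$. For $\beta>\gamma$ it follows that
\[
\sum_i\omega_i\le2|S|n^{-1/r}\int_0^\infty(1+t^{2\beta})^{-1/(2\gamma)}dt\lesssim|S|n^{-1/r}.
\]
For $S=V$, interlacing adds at most $1$ to this bound. Thus $n_*\gtrsim n^{1/r}$, which gives the upper bound.

The attached path has $O(1+\kappa^{1/2})$ eigenvalues that are at most $\kappa$, and the joining edge changes $n_V(\kappa)\ge1$ by at most one. So the dimension is preserved. Let $S$ be the path, and let $v$ sample a fixed smooth bump function supported in its middle half. For $k=\lceil\beta\rceil$ and large $n$, Taylor's formula gives $|\Lap^kv|\lesssim|v|$, and hence $v^\top\Lap^\beta v\lesssim|v|^2$. The span of the signals $v\psi_j$, $j\le\lfloor T|S|\rfloor+1$, then shows that $\Lambda(T)\lesssim(n^{1/r}T)^{2\gamma}$. The lower bound of Theorem~\ref{minimax} completes the proof.
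\end{proof}

\end{document}
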